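# Output Sets of Almost-Surely Terminating Programs: One Stack Suffices for Computable Convex Bodies inside the Simplex

Claude

*Autonomous unpublished manuscript*

**Abstract.** A program with both probabilistic and demonic choice determines a convex set of distributions on its outcomes. We ask which sets arise when there are finitely many outcomes and termination is almost sure under every scheduler. With integer variables, they are precisely the non-empty computable compact convex sets.

Our main result concerns programs that have recursion but only finite-range variables and rational probabilities, that is, recursive Markov decision processes. Among sets of full-support distributions, these programs produce precisely the non-empty computable compact convex sets whose affine hull is spanned by algebraic points. In particular they produce every computable convex body in the interior of the simplex, exactly. We also give a short program whose output set is a disk, which McIver, Morgan, Kaminski and Katoen believed impossible.

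## 1 Introduction

Write $\oplus_p$ for the choice that goes left with probability $p$, and $\Box$ for the choice made by a demon. The program

$$\{\mathtt{return}\ 0\}\ \oplus_{1/2}\ \{\mathtt{return}\ 1\ \Box\ \mathtt{return}\ 2\}$$

denotes a segment in the triangle of distributions on $\{0,1,2\}$. We call that segment its *output set*. We write *AST* for "almost-surely terminating, whatever the demon does".

McIver, Morgan, Kaminski and Katoen [2018] prove their rule for AST over a semantic space of closed convex sets, and stress that it holds whether or not those sets come from programs. To illustrate the difference they draw a disk inside the triangle, and state their belief that no program of their language pGCL outputs it (their §8.1 and App. G). That raises a question they do not pursue: *which sets do programs produce?*

Our **Theme (A)** is the answer for programs with integer variables. There the only obstacle is computability, and the proof is short.

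**Theme (B)** is the answer when the only unbounded storage is the call stack. Such a program has three resources: coins, a demon and a stack. Any two of them are weak.

- Without coins, the output set is a face of the simplex.
- Without the demon, it is one algebraic point [Esparza et al. 2004; Etessami and Yannakakis 2009].
- Without the stack, it is a rational polytope [Etessami et al. 2008].

With all three, termination questions are undecidable [Etessami and Yannakakis 2015]. We know of no earlier description of the output sets.

**Theme (C)** is the role of termination: how slowly must a program be allowed to stop if it is to produce a given set?

**The contribution of this paper** is an answer on each theme. For (A), every computable convex set occurs (Thm. 4.1). For (B), among sets of full-support distributions, one stack does as well as integer variables, subject to a single arithmetic condition on the affine hull (Thm. 4.2). That condition is automatic for full-dimensional sets. For (C), no single computable rate of termination suffices for all those sets (Prop. 8.2).

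## 2 Overview

A stack program cannot itself calculate the boundary of a complicated set. Informally, it proceeds as follows.

> The demon spells out a point $x$, digit by digit, and is stopped at a random moment. It is then offered a wager whose best winning probability depends on the digits so far. The wagers are tuned so that those probabilities average to the height of the boundary above $x$. To obtain the best odds, the demon must supply the necessary calculation.

Section 3 fixes the model. Section 4 states and proves the two characterisations, and §5 treats the disk directly. Sections 6 and 7 discuss earlier work, and §8 examines the hypotheses.

## 3 Preliminaries

### 3.1 Programs and Their Output Sets

Fix a finite set $\Sigma$ of outcomes. Let $\Delta$ be the simplex of distributions on $\Sigma$, and $\Delta^\circ$ the set of those with full support. Every program starts from a fixed state and, if it stops, returns an outcome. Its other variables are auxiliary.

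An *integer program* is a pGCL program with integer variables, computable expressions and computable rational-valued probabilities. A *stack program* has finitely many finite-range variables, constant rational probabilities, and one stack over a finite alphabet. Equivalently, it has recursive procedures in place of the stack. In both kinds, demonic choice is binary.

A *scheduler* $s$ resolves each demonic choice deterministically, knowing the whole history. For an AST program $P$ it induces a distribution $\mu_s\in\Delta$. We define

$$\operatorname{Out}(P)=\operatorname{conv}\{\mu_s : s\text{ a scheduler}\}.$$

Convex combinations account for a demon that randomises. The weakest pre-expectation of $f:\Sigma\to\mathbb R_{\ge0}$ is the least expected value of $f$ over this set [McIver and Morgan 2005].

Distances are in the maximum norm. A set $K$ is *computable* if it is non-empty and compact and some algorithm, given $n$, lists a finite set $K_n$ of rational vectors within Hausdorff distance $2^{-n}$ of $K$. A point is *algebraic* if its coordinates are. An affine subspace is *algebraic* if it is spanned by algebraic points.

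### 3.2 Two Existing Theorems, and Some Necessary Conditions

**Theorem 3.1 (existing: McIver et al. [2018, Thm. 4.1 with Lem. B.1]).** *Let $V$ be a non-negative real function of the state, positive wherever the guard $G$ holds. Let $p,d$ be strictly positive, non-increasing functions on all the positive reals. Suppose that from each state satisfying $G$, where $V=v$ say, and under every scheduler, the command Com*

1. *terminates almost surely;*
2. *leaves $V$ with expected value at most $v$; and*
3. *decreases $V$ by at least $d(v)$ with probability at least $p(v)$.*

*Then* $\mathtt{while}\,(G)\,\{\mathit{Com}\}$ *is AST.*

**Theorem 3.2 (existing: Esparza et al. [2004]; Etessami and Yannakakis [2009]).** *The outcome probabilities of a stack program without demonic choice are algebraic.*

**Lemma 3.3.** *If $P$ is an AST program of either kind, then $\operatorname{Out}(P)$ is computable, and in particular closed. If $P$ is a stack program, then the affine hull of $\operatorname{Out}(P)$ is algebraic.*

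*Proof.* The schedulers form a product of finite sets, hence a compact space. The probability of running for more than $n$ steps is continuous on that space and decreases pointwise to zero. By Dini's theorem it does so uniformly. Thus $s\mapsto\mu_s$ is continuous, and $\operatorname{Out}(P)$ is compact.

Given $\varepsilon>0$, unroll $P$ until the largest probability of still running is below $\varepsilon$. The sub-distributions returned so far span a rational polytope within $\varepsilon$ of $\operatorname{Out}(P)$. This proves computability.

Now let $P$ be a stack program. Following $s$ for $n$ steps and afterwards always choosing left gives a stack program without demonic choice. Its distribution is algebraic, and tends to $\mu_s$ as $n\to\infty$. So the algebraic points of $\operatorname{Out}(P)$ span its affine hull. ∎

## 4 A Characterisation of Output Sets

### 4.1 Integer Programs

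**Theorem 4.1.** *A set $K\subseteq\Delta$ is the output set of an AST integer program if and only if it is convex and computable.*

*Proof.* Necessity is Lem. 3.3. For sufficiency, let the demon choose $y_n\in K_n$ in round $n=1,2,\dots$, subject to $\|y_n-y_{n-1}\|\le3\cdot2^{-n}$ when $n>1$. A legal choice always exists. Every legal sequence converges to some $\mu\in K$. Every $\mu\in K$ occurs, since the demon can keep $y_n$ within $2^{-n}$ of it.

Put $\ell_0=0$ and $\ell_n=\max(0,\,y_n-3\cdot2^{-n})$, coordinatewise. These vectors increase to $\mu$. In round $n$, return outcome $\sigma$ with probability

$$\frac{\ell_n(\sigma)-\ell_{n-1}(\sigma)}{1-\sum_\tau\ell_{n-1}(\tau)},$$

and otherwise continue. While the program runs, the demon learns only that it has not stopped, so a scheduler is just a legal sequence. The sub-distribution returned in the first $n$ rounds is $\ell_n$, and so the final distribution is $\mu$. ∎

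### 4.2 Stack Programs: Statement and Informal Explanation

**Theorem 4.2 (Main theorem).** *A set $K\subseteq\Delta^\circ$ is the output set of an AST stack program if and only if*

1. *$K$ is convex and computable; and*
2. *the affine hull of $K$ is algebraic.*

For example, no stack program returns heads with probability exactly $1/\pi$ under every scheduler. But there is an AST stack program whose possible probabilities of heads form exactly the interval $[1/\pi,\,1/e]$.

Let *Noise* toss a fair coin and then return either a uniformly random outcome or a demonically chosen one.

**Corollary 4.3.** *For every AST integer program $P$ with outcomes in $\Sigma$, and every rational $0<\varepsilon<1$, some AST stack program has the same output set as $\mathit{Noise}\oplus_\varepsilon P$.*

Indeed, that set is computable, full-dimensional and contained in $\Delta^\circ$.

The difficulty in Thm. 4.2 is to obtain exactness and termination together. A stack program can check a long calculation, but the check gives a verdict with only tiny probability. Repeating it until a verdict appears would let the demon stall forever. Repeating it a bounded number of times would give long calculations too little influence. We need a supply of attempts that runs out almost surely, but extremely slowly.

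### 4.3 Rigorous Proof of Thm. 4.2

Necessity is Lem. 3.3. Sufficiency has five steps.

- **A.** We build a test for calculations offered by the demon.
- **B.** We use it to build a random walk, the *clock*, that limits the number of attempts.
- **C.** We build a wager whose value depends, in a prescribed way, on a word left on the stack.
- **D.** We tune the wagers to compensate exactly for the chance that the clock runs out.
- **E.** We cover the boundary of $K$ by finitely many graphs and realise each of them.

#### A. Calculations can be tested.

A *machine* $M$ is a deterministic two-counter machine that starts with zero counters and never halts. Each step changes each counter by at most one and prints a letter, possibly blank, determined by the control state entered. One letter is called the *bell*. Such machines can effectively simulate any algorithm that prints a stream [Minsky 1961].

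The *history* $H_k$ is the word $B_1\cdots B_k$ in which block $B_i$ has $i$ letters. The $j$th letter of $B_i$ records the control state after step $i$, whether each counter is then at least $j$, whether $j=i$, and whether $i=k$. Thus $|H_k|=k(k+1)/2$. Put

$$t_k=2^{-1-25|H_k|},$$

which does not depend on $M$. Below, an *automaton* is a one-way probabilistic finite automaton with rational probabilities and finitely many possible results.

**Lemma 4.4.** *For every machine $M$ and automaton $\mathcal A$ there is an AST stack procedure $\mathit{Cert}(\mathcal A)$ that leaves the stack as it found it. The demon's only decision in it is a non-empty word $u$, possibly infinite. It answers pass, fail or null, and:*

1. *if $u=H_k$, then pass and fail each have probability $t_k$;*
2. *if $u$ is not a history, then fail is at least eight times as likely as pass;*
3. *null has probability at least $1-2^{-|u|}$;*
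4. *on pass, it also delivers the result of an independent run of $\mathcal A$ on $u$.*

*Proof.* The demon pushes letters above a marker. After each letter the procedure, with probability $1/2$, removes them and answers null. Otherwise the demon may continue or submit. Let $u$ be the word it intends to submit, in the order of popping. Submission occurs with probability $2^{-|u|}$, and there are no demonic choices after it.

A deterministic finite automaton can check the format of $u$, its first block, and the succession of control states. What remains is three equations for each pair of adjacent blocks: one for their lengths and one for each counter. After omitting one position from the side that should be larger, if any, each equation has the form $|X|=|Y|$. Here $X$ and $Y$ are sets of positions that can be recognised while reading. (That there is a position to omit is part of the format check.) Each position lies in at most six of these sets.

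For each equation, select one of its two sets by a fair coin. At each position toss coins of bias $1/16$: two for each selected set containing it, and $6-j$ more if it lies in $j$ sets altogether. Raise an *alarm* if all those coins succeed, or if a deterministic check fails. This needs only finite memory. If the deterministic checks succeed, the alarm has probability

$$16^{-6|u|}\prod_{(X,Y)}\frac{16^{|X|-|Y|}+16^{|Y|-|X|}}2 .$$

So the alarm has probability $16^{-6|u|}$ for a history, and at least eight times that for any other word.

On submission, toss a fair coin. On heads, pop $u$ through this test and answer fail if the alarm is raised. On tails, pop $u$ through $\mathcal A$ while tossing six coins of bias $1/16$ per letter, and answer pass if all succeed. In every other case answer null. ∎

#### B. There is a clock that stops almost surely, but slowly.

Let $c=2^{-11}$. Put $c_k=c$ if $M$ rings the bell at step $k$, and $c_k=c\,2^{-k}$ otherwise. Define

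$$r_k=c_k\,t_{k+1}.$$

This sequence decreases to zero. An automaton reading $H_k$ can say *kill* with probability exactly $r_k$. It requires success from 25 fair coins per letter, 25 per block and 37 more. It also requires success from one further coin per block, unless the last block shows a bell.

Keep a natural number $h$ as a pile of tokens on the stack. The command *Tick* calls *Cert* with that automaton and acts on the answer:

| Answer | Action |
|---|---|
| null | $h:=h+1\ \oplus_{1/2}\ h:=h-1$ |
| fail | $h:=h+1\ \oplus_{1/4}\ h:=h-1$ |
| pass | $h:=0$ on *kill*, and otherwise $h:=h+1$ |

The *clock* is $h:=1;\ \mathtt{while}\,(h>0)\,\{\mathit{Tick}\}$. With $T$ its number of ticks, define

$$g(\delta)=\sup_s\ \mathbb E_s\big[1-(1-\delta)^T\big]\qquad(0<\delta<1).$$

This is the best chance of at least one success when each tick allows one trial of probability $\delta$. It is non-decreasing in $\delta$.

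**Lemma 4.5.**

1. *If $M$ rings infinitely often, then the clock is AST.*
2. *There is an absolute constant $0<\gamma<1$ such that, if $M$ rings $n$ times in its first $J$ steps, then $g(2t_J)\ge\gamma e^{-n/32}$.*
3. *The real number $g(\delta)$ is computable, uniformly in $M$ and rational $\delta$.*

*Proof.* If the demon's word is not a history, then by Lem. 4.4(2) the tick moves to $h-1$ with probability at least $1/2$.

If the word is $H_k$, write $t=t_k$ and $r=r_k$. The tick then moves down with probability $\frac12-\frac t4$, moves up with probability $\frac12+\frac t4-tr$, and kills with probability $tr$. For a function $F$ with $F(0)=0$ and increments $d_h=F(h)-F(h-1)$, the expected change in $F$ is therefore

$$\tfrac12(d_{h+1}-d_h)+\tfrac t4(d_h+d_{h+1})-tr\,F(h+1).\tag{1}$$

*Part 1.* Define $V$ by $V(0)=0$ and the positive, decreasing increments

$$d_1=1,\qquad d_{h+1}=(1-\tau_h)\,d_h,\qquad\text{where }\tau_h=\max\{t_k:r_k<d_h\}.$$

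Since $V$ is increasing and concave, words that are not histories cannot increase it in expectation. For $H_k$, expression (1) is at most

$$\tfrac12(t_k-\tau_h)\,d_h-t_kr_k .$$

If $r_k<d_h$ this is non-positive because $t_k\le\tau_h$. If $r_k\ge d_h$ it is non-positive because of the last term. So $V$ is a super-martingale.

We claim that $V$ is unbounded. This is clear unless $d_h\to0$, so assume that. Let $k$ be a step at which the bell rings, and let $h_k$ be the least $h$ with $d_h\le r_k$. Then $d_{h_k}>r_k/2$, and $\tau_h\le t_{k+1}$ for $h\ge h_k$. Hence

$$\sum_{h\ge h_k}d_h=\sum_{h\ge h_k}\frac{d_h-d_{h+1}}{\tau_h}\ \ge\ \frac{d_{h_k}}{t_{k+1}}\ >\ \frac c2 .$$

There are infinitely many such $k$, and $h_k\to\infty$. So $\sum_h d_h$ diverges, as claimed.

Now set $p(v)=1/4$, and $d(v)=d_h$ for $V(h-1)<v\le V(h)$. Because $V$ is unbounded, $d$ is defined on all positive reals. Every tick lowers $h$ with probability at least $1/4$, so Thm. 3.1 applies.

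*Part 2.* We define another function $W$, with $W(0)=0$ and its own increments $d_h$. Start with $d_1=1$. Given $\rho_h=d_h/W(h)$, let $k_h$ be the least $k$ with $16r_k\le\rho_h$, and put

$$d_{h+1}=(1-t_{k_h}/4)\,d_h .$$

Let the demon offer $H_{k_h}$ at height $h$. Since $W(h+1)\le2W(h)$, expression (1) is at least

$$-\tfrac t8d_h+\tfrac t4d_h-2tr\,W(h)\ \ge\ 0 .$$

So $W$ is a sub-martingale. Let $h^*=1/t_J$. The walk leaves $\{1,\dots,h^*-1\}$ almost surely, and by optional stopping it reaches $h^*$ with probability at least $1/W(h^*)$.

We have $\ln W(h^*)\le\sum_{h<h^*}\rho_h$ and $\rho_{h+1}\le(1-t_{k_h}/4)\rho_h$. In particular $k_h$ is non-decreasing. Group the terms of the sum by $k_h$.

- Those with $k_h=1$ total at most $4/t_1$.
- For $2\le k\le J$, those with $k_h=k$ start below $16r_{k-1}$ and decrease geometrically. They total at most $64r_{k-1}/t_k=64c_{k-1}$.
- Those with $k_h>J$ are each below $16r_J$, so they total at most $16r_Jh^*\le16c_J$.

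Since $\sum_{k\le J}c_k\le c(n+1)$, we obtain

$$\ln W(h^*)\le 4/t_1+(n+1)/32 .$$

Reaching $h^*$ forces $T\ge h^*$, and $1-(1-2t_J)^{h^*}>1/2$. So $\gamma=\frac12\exp(-4/t_1-1/32)$ will do.

*Part 3.* Stopping after $n$ ticks changes the value by at most $(1-\delta)^n$. Treating all words longer than $l$ as certain to give null changes it by at most a further $n2^{-l}$. What remains is a finite optimisation with rational data. ∎

#### C. A word on the stack can determine the value of a wager.

Fix $q\ge0$ and the alphabet $\Lambda=\{0,1\}^q$. Suppose that for each non-empty $w\in\Lambda^*$ the machine prints exactly one *record*. The record consists of $w$ reversed, a separator, the binary digits of a dyadic rational $\beta(w)\in[0,1)$, and a terminator. Let $k(w)$ be the step at which that terminator is printed.

**Lemma 4.6.** *There is $0<\kappa\le1$, depending only on $q$, with the following property. Suppose that $M$ rings infinitely often and that*

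$$2\beta(w)\le\kappa\,(3/4)^{|w|}\quad\text{for all }w.\tag{2}$$

*Then there is an AST stack procedure Wager, answering win or lose, whose supremum probability of winning when started with $w$ on the stack is*

$$\tfrac18+a(w),\qquad\text{where }a(w)=\tfrac14\,\beta(w)\,g(2t_{k(w)}).$$

*Proof.* We first need a way to penalise a demon that presents the wrong record. Number the letters $1,\dots,N$, put $R=2N+1$, and choose $m$ with $R^{2/m}\le4/3$. Write $w^{(n)}$ for the $n$th letter from the end of $w$, or $0$ if there is none. For $1\le i\le m$ define

$$y_i(w)=\sum_{j\ge0}(1-R^{-1})R^{-j}\,\frac{w^{(i+jm)}}N,\qquad \operatorname{dist}(v,w)=\frac1m\sum_{i=1}^m\big(y_i(v)-y_i(w)\big)^2 .$$

An automaton reading $w$ backwards can draw a bit of mean $y_i(w)$. At each position congruent to $i$ modulo $m$ it stops with probability $1-R^{-1}$, and then draws a bit of mean (letter)$/N$. If the word ends first, it yields $0$. In the same way an automaton can draw a bit of mean $\beta(w)$ from its binary digits.

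If $v\ne w$, their first difference is at some index $i+jm\le|v|+1$. Then

$$|y_i(v)-y_i(w)|\ \ge\ (1-R^{-1})R^{-j}/N-R^{-j-1}\ =\ R^{-j-1}.$$

Taking $\kappa=1/(mR^2)$ and using (2), we get

$$\operatorname{dist}(v,w)\ \ge\ \kappa\,(3/4)^{|v|}\ \ge\ 2\beta(v)\qquad\text{whenever }v\ne w.\tag{3}$$

Let $\mathcal A'$ be the following automaton. It picks $i$ uniformly and follows the printed letters shown in its input. For each record, say that of $v$, it independently draws a bit $Z$ of mean $\beta(v)$ and two bits $X_1,X_2$ of mean $y_i(v)$, forgetting earlier draws. If the last block shows a terminator it delivers $(i,Z,X_1,X_2)$. Otherwise it delivers "no record". *Wager* is then:

```
h := 1
while (h > 0) {
   call Cert(A')
   on fail, or on pass with no record:  answer lose
   on pass with (i, Z, X1, X2):
      pop the tokens of h
      pop w, drawing independent bits Y1, Y2 of mean y_i(w)
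      answer win with probability Z/2 + (1 - (X1-Y1)(X2-Y2))/4, else lose
   on null:  Tick
}
answer win with probability 1/8, else lose
```

Answering ends the procedure. It is AST by the variant of Lem. 4.5(1), taking $V=0$ once an answer is given.

Call a round *decisive* if its call of $\mathit{Cert}(\mathcal A')$ is not null. If the demon offers $H_{k(v)}$, then its probability of winning, given a decisive round, is

$$\frac12\Big(\frac{\beta(v)}2+\frac{1-\operatorname{dist}(v,w)}4\Big)=\frac18+\frac{2\beta(v)-\operatorname{dist}(v,w)}8 .$$

For $v=w$ this is $\frac18+\frac14\beta(w)$. For $v\ne w$ it is at most $\frac18$, by (3). For any other history the conditional probability is $0$, and for a word that is not a history it is at most $\frac19$.

Put $\delta=2t_{k(w)}$. By always offering $H_{k(w)}$ and scheduling the ticks well, the demon comes arbitrarily close to $\frac18+\frac14\beta(w)g(\delta)$.

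To see that it cannot do better, let $g_h$ be defined like $g(\delta)$ but from height $h$, with $g_0=0$. Let $g'_h$ be the supremum of the expected value of $g_{h'}$ over one tick from $h$ to $h'$. Then

$$g_h=\delta+(1-\delta)g'_h\ \ge\ g'_h .$$

Give height $h$ the value $U(h)=\frac18+\frac14\beta(w)g_h$, and give win and lose the values $1$ and $0$. After a round offering $H_{k(w)}$, the expected value is at most $U(h)$ by the equality above. After any other round it is at most $\frac18+\frac14\beta(w)g'_h\le U(h)$. So the value is a bounded super-martingale, and the probability of winning is at most $U(1)$. ∎

#### D. The wagers can be tuned exactly.

Fix a rational $\eta$ with $0<\eta\le\kappa\gamma^2/192$. For a finite or infinite word $\omega$ over $\Lambda$, let $\omega|n$ be its prefix of length $n$, and put

$$x(\omega)=\sum_n2^{-n}\omega_n\in[0,1]^q,\qquad\pi_n=\tfrac13(3/4)^n\quad(n\ge1).$$

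The $\pi_n$ sum to one.

**Lemma 4.7.** *Let $\varphi:[0,1]^q\to(\frac18+\eta,\,\frac18+2\eta)$ be $\eta$-Lipschitz, with values uniformly computable at rational points. Then some machine satisfies the hypotheses of Lem. 4.6 and has*

$$\frac18+\sum_{n\ge1}\pi_n\,a(\omega|n)=\varphi(x(\omega))\quad\text{for every infinite }\omega.\tag{4}$$

We cannot simply solve (4) for $\beta$, because $a(w)$ depends on how long the machine takes to calculate $\beta(w)$. Instead the machine underpays, and carries the debt forward.

*Proof.* In stage $n$ the machine prints the records of all words of length $n$ and then rings the bell, at step $J_n$ say. Put $G_0=1$ and $G_n=g(2t_{J_n})$. By monotonicity, Lem. 4.5(2) and $e^{-1/16}>8/9$, for $|w|=n$ we have

$$G_n\le g(2t_{k(w)})\le G_{n-1}\qquad\text{and}\qquad G_{n-1}^2\ge\gamma^2(8/9)^n .\tag{5}$$

Define the *target* and the *debt* of $w$ by

$$\psi(w)=\varphi(x(w))-\tfrac18-\eta2^{-|w|},\qquad D(w)=\psi(w)-\sum_v\pi_{|v|}\,a(v),$$

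where $v$ ranges over the non-empty proper prefixes of $w$. For $|w|=n$ let $\beta^*(w)$ be

$$\frac{4D(w)}{\pi_n\,G_{n-1}}\tag{6}$$

clipped to $[0,1]$. The machine prints a dyadic $\beta(w)\in[0,1)$ with $\beta^*(w)-\eta2^{-n}\le\beta(w)\le\beta^*(w)$.

*Such a machine exists.* For an index $e$ of a partial computable function $\Phi_e$, let $M_e$ print the bell-free words $\Phi_e(1),\Phi_e(2),\dots$, ringing after each. Consider this algorithm on input $(e,n)$. It simulates $M_e$ until $n-1$ bells have rung, noting the records and their times. It then calculates the records of stage $n$ as above, using the function $g$ of $M_e$. By Lem. 4.5(3) and (5), the quantity (6) is computable from those earlier stages alone.

Kleene's recursion theorem gives an $e$ for which $\Phi_e(n)$ is the result of that algorithm on $(e,n)$. By induction every stage finishes. Take $M=M_e$.

*The debt stays small.* We show by induction on $n=|w|$ that

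$$0\le D(w)\qquad\text{and}\qquad G_{n-1}D(w)\le8\eta\,2^{-n}.\tag{7}$$

For $n=1$ we have $D(w)=\psi(w)\in[0,2\eta]$. Now assume (7) for $w$. By (5), expression (6) is non-negative and at most

$$\frac{96\eta\,(2/3)^n}{G_{n-1}^2}\ \le\ \frac{96\eta}{\gamma^2}(3/4)^n\ \le\ \frac\kappa2(3/4)^n .$$

So no clipping occurs, and (2) holds for $w$. Again by (5),

$$D(w)\frac{G_n}{G_{n-1}}-\eta2^{-n}\ \le\ \pi_n\,a(w)\ \le\ D(w).$$

Let $w'$ extend $w$ by one letter. The Lipschitz condition gives $0\le\psi(w')-\psi(w)\le\eta2^{-n}$. Since $D(w')=D(w)-\pi_na(w)+\psi(w')-\psi(w)$, we get

$$0\ \le\ D(w')\ \le\ D(w)\Big(1-\frac{G_n}{G_{n-1}}\Big)+2\eta\,2^{-n}.$$

Multiply by $G_n\le1$, and use $z(1-z)\le\frac14$ with $z=G_n/G_{n-1}$:

$$G_nD(w')\ \le\ \tfrac14G_{n-1}D(w)+2\eta\,2^{-n}\ \le\ 8\eta\,2^{-(n+1)} .$$

This proves (7). By (5) and (7) we have $D(\omega|n)\to0$. Since also $\psi(\omega|n)\to\varphi(x(\omega))-\frac18$, equation (4) follows. ∎

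#### E. Finitely many graphs give the whole set.

Let $K$ satisfy conditions 1 and 2 of Thm. 4.2, and let $L$ be its affine hull. By App. A, every algebraic distribution can be sampled by an AST stack program without demonic choice. That settles the case $\dim L=0$. So let $\dim L=q+1$, and take interiors and boundaries relative to $L$.

Put $z_-=\frac18+\eta$ and $z_+=\frac18+2\eta$. For each $y\in\partial K$ we claim that there is an affine bijection $A:\mathbb R^q\times\mathbb R\to L$, with algebraic coefficients, such that:

- (a) $A([-1,2]^q\times[0,z_-])$ lies in the interior of $K$;
- (b) $A([-1,2]^q\times\{z_+\})$ is disjoint from $K$;
- (c) $y$ lies in the open set $O=A\big((0,1)^q\times(z_-,z_+)\big)$;
- (d) $A([0,6]^q\times[0,2])\subseteq\Delta^\circ$.

To find it, take an interior point $o$ of $K$. Let $\bar x$ be the centre of the unit cube and $\bar z$ the midpoint of $z_-$ and $z_+$. Let $E$ map $\mathbb R^q$ linearly onto a complement of $y-o$ among the directions of $L$. Put

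$$A(x,z)=o+(z/\bar z)(y-o)+\varepsilon E(x-\bar x).$$

The ray from $o$ leaves $K$ exactly at $y$, and $y\in\Delta^\circ$. So (a)–(d) hold if we take $o$ close to $y$ and then $\varepsilon>0$ small. They survive small perturbations of $A$, and algebraic points are dense in $L$. This proves the claim.

On $[-1,2]^q$ define $\varphi(x)=\max\{z:A(x,z)\in K\}$. It is concave, with values in $(z_-,z_+)$. By (a), the points $A(x,z)$ with $0\le z<\varphi(x)$ are interior to $K$. Hence $O\cap\partial K$ lies in the image of the graph of $\varphi$ over $[0,1]^q$.

*The function $\varphi$ is $\eta$-Lipschitz on $[0,1]^q$.* Given distinct $x,x'$ there, extend the segment from $x$ through $x'$ by a further distance $1$, to $x''$. Concavity gives

$$\varphi(x)-\varphi(x')\ \le\ \|x-x'\|\,\big(\varphi(x')-\varphi(x'')\big)\ \le\ \eta\,\|x-x'\| .$$

*It is computable at rational points.* The convex set $K'=A^{-1}(K)$ is computable, so lying outside it is semi-decidable. So is lying in its interior: by comparing support functions, a point is interior just when, for some $n$, the ball of radius $2^{1-n}$ about it lies in $\operatorname{conv}K'_n$. We can therefore approximate $\varphi(x)$ from both sides.

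Take the machine of Lem. 4.7 for $\varphi$, and its *Wager*. Let *Patch* be the program below. The distributions it samples are algebraic, and lie in $\Delta$ by (d).

```
repeat { the demon pushes a letter of Λ } until a coin of bias 1/4 succeeds
with probability 1/2:
   pop the word, tossing a coin of bias 2/3 for each letter
   ξ := the last letter pushed if all those coins succeed, else the zero vector
   return a sample from A(6ξ, 0)
otherwise:
   call Wager
   return a sample from A(0, 2) on win, and from A(0, 0) on lose
```

*Patch* is AST. A scheduler determines an infinite word $\omega$, of which $\omega|n$ is pushed with probability $\pi_n$. For each $n$ it also determines, separately, a winning probability $\theta_n\le\frac18+a(\omega|n)$. Since $A$ is affine, the resulting distribution is

$$A\Big(\sum_n\pi_n\cdot\tfrac12\cdot(2/3)^n\cdot6\omega_n,\ \ \sum_n\pi_n\cdot\tfrac12\cdot2\theta_n\Big)=A\Big(x(\omega),\ \sum_n\pi_n\theta_n\Big).$$

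By (4) the last coordinate lies in $[0,\varphi(x(\omega))]$, so $\operatorname{Out}(\mathit{Patch})\subseteq K$. By Lem. 4.6 that coordinate can come arbitrarily close to $\varphi(x(\omega))$. Output sets are closed, and $x(\omega)$ ranges over the whole cube. Hence

$$O\cap\partial K\ \subseteq\ \operatorname{Out}(\mathit{Patch})\ \subseteq\ K .$$

Finitely many sets $O$ cover the compact set $\partial K$. Let the demon choose among their patches. The output set of that program is convex, contains $\partial K$ and is contained in $K$. It is therefore $K$, and Thm. 4.2 is proved. ∎

## 5 Case Study: The Disk

By Thm. 4.1, every disk in the triangle with computable centre and radius is the output set of a pGCL program. The belief of McIver et al. is thus mistaken for such disks once auxiliary integer variables or recursion are allowed. (It is correct for finite-state programs, which give polygons.) For the inscribed disk there is a short stack program that needs no clock.

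*Description of the program.* The bits $a,b$ are global, and $c$ is local to each call.

```
proc Pair:
   c := 0 □ c := 1
   { a := c;  (b := c ⊕_{1/4} b := 1-c) }
      ⊕_{1/2}
   { call Pair;  (b := c ⊕_{1/2} skip) }

main:
   i := 0 □ i := 1 □ i := 2
   loop {
      { return i } ⊕_{1/3} { call Pair;  if (a = b) return (i+1+a) mod 3 }
   }
```

Its expected running time is bounded independently of the scheduler.

*Proof that its output set is the inscribed disk.* Within one top-level call of *Pair*, a scheduler amounts to a sequence of bits $\omega_n$, one for each depth. Put $x_n=\sum_{j\le n}2^{-j}\omega_j$ and $x=\lim x_n$.

The recursion stops at depth $n$ with probability $2^{-n}$. The final $b$ is then copied from depth $j<n$ with probability $2^{-j}$, and is left unchanged with probability $2^{1-n}$. So

$$\Pr(a=b=1)=\sum_n2^{-n}\omega_n\,(x_{n-1}+2^{-n-1})=\sum_n\frac{x_n^2-x_{n-1}^2}2=\frac{x^2}2 .$$

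By symmetry $\Pr(a=b=0)=(1-x)^2/2$. One iteration of the loop therefore returns $i,\,i+1,\,i+2$ with probabilities

$$v=\tfrac13\big(1,\ (1-x)^2,\ x^2\big).$$

Expanding shows that $2\sum_jv_j^2=(\sum_jv_j)^2$. Now $\{v\ge0:2\sum_jv_j^2\le(\sum_jv_j)^2\}$ is a closed convex cone, and it meets the triangle in the inscribed disk. Every output distribution is a non-negative combination of vectors $v$, so it lies in that disk.

Conversely, using the same $x$ in every iteration gives $v$ normalised. As $x$ runs over $[0,1]$, this traces the arc between the midpoints of the two sides at vertex $i$. The three arcs make up the whole circle. ∎

Mixing this program with the uniform distribution gives smaller concentric disks.

## 6 Review of the Literature on Probabilistic Automata

Step A adapts the equality test of **Freivalds [1981]**, as applied to counter-machine histories by **Condon and Lipton [1989]**. We have only arranged that its probabilities be exact and independent of the machine. The squared-difference test in Step C goes back to **Nasu and Honda [1969]**, and we use it as a quadratic scoring rule is used in forecasting. **Rote [2024]** gives a modern account of both tests.

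The closest earlier work is that of **Etessami and Yannakakis [2015]**. They prove undecidability for recursive Markov decision processes by having a controller push a word that is later popped through a probabilistic automaton. We use the same device. An undecidability proof needs only to separate two cases, whereas Thm. 4.2 must match every boundary point exactly while keeping every scheduler terminating. That is the purpose of Steps B–E.

The idea of giving slow calculations tiny weights, and then amplifying them, is familiar from computable analysis [Ko and Friedman 1982]. Section 5 uses the classical quadratic parametrisation of a conic.

## 7 Review of Related Work on What Programs Can Produce

**Knuth and Yao [1976]** generate a distribution from its successive binary approximations, and Thm. 4.1 is a demonic variation on that method. **Mossel and Peres [2005]** and **Icard [2020]** study what finite and pushdown machines can generate without nondeterminism.

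**Etessami et al. [2008]** obtain polyhedral achievable sets for finite Markov decision processes with several $\omega$-regular objectives. **Main and Randour [2025]** treat general payoff functions, for which the sets need not be polytopes. **Verscht et al. [2026]** give a calculus for the achievable set of a given pGCL program. Our question runs in the other direction, from the set to the program.

**Brázdil et al. [2015]** show that, without a demon, the running time of an AST stack program has a tail that decays at least polynomially. Proposition 8.2 below shows that programs realising Thm. 4.2 cannot always behave so well.

## 8 Limitations and Caveats

### 8.1 Why Full Support?

Section 5 shows that an output set may touch the boundary of the simplex. But there is a further obstacle there.

**Proposition 8.1.** *Let $P$ be an AST stack program and $S\subseteq\Sigma$. If $\operatorname{Out}(P)$ contains a distribution supported in $S$, then it contains an algebraic one supported in $S$.*

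*Proof.* We may assume that $P$ empties its stack before returning. Call a configuration *safe* if some scheduler, started there, never returns an outcome outside $S$. The initial configuration is safe.

Let $Z(u)$ be the set of control states that are safe with stack $u$. A configuration with one more symbol on top of $u$ is safe just when the demon can ensure that, if the stack ever shrinks to $u$, the control state is then in $Z(u)$. So the new safe set depends only on that symbol and on $Z(u)$.

These finite sets can therefore be stored alongside the stack symbols. Resolving each demonic choice by its first safe branch gives a stack program without demonic choice, and Thm. 3.2 applies. ∎

Thus a computable disk tangent to a side at $(1/\pi,\,1-1/\pi,\,0)$ is produced by an integer program but by no stack program, although its affine hull is rational. The hypothesis $K\subseteq\Delta^\circ$ cannot simply be dropped. We do not characterise the sets of mixed support that stack programs produce.

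### 8.2 Must Termination Be So Slow?

**Proposition 8.2.** *For every computable $f:\mathbb N\to\mathbb N$ there is a computable $\alpha\in[\frac12,\frac34]$ with the following property. If an AST stack program has output set $\{(z,1-z):\frac14\le z\le\alpha\}$, then for infinitely many $n$ some scheduler makes it run for more than $f(n)$ steps with probability greater than $2^{-n}$.*

*Proof.* List the stack programs as $P_1,P_2,\dots$, each appearing infinitely often, and put $I_1=[\frac12,\frac34]$. Given $I_j$, choose $n\ge j$ with $2^{-n}<|I_j|/3$. Calculate the greatest probability $v$ that $P_j$ returns the first outcome within $f(n)$ steps. Let $I_{j+1}$ be a closed outer third of $I_j$ that misses $[v,v+2^{-n}]$. The intervals shrink to a computable $\alpha$.

If every scheduler makes $P_j$ exceed $f(n)$ steps with probability at most $2^{-n}$, then its greatest probability of the first outcome lies in $[v,v+2^{-n}]$. That probability is then not $\alpha$. ∎

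By Thm. 4.2, stack programs with this output set exist. Taking $f(n)=4^n$, Markov's inequality shows that none of them has expected running time bounded over all schedulers. So Thm. 4.2 would be false with that requirement in place of AST.

## 9 Conclusion

For AST programs with finitely many outcomes, integer variables produce every computable convex set of distributions. Inside the simplex, one stack produces the same sets, except those whose affine hull is not algebraic. Termination of the construction rests on the rule of McIver et al., applied with a non-constant decrease function.

Two cases remain open: sets of mixed support for stack programs, and the sets of sub-distributions produced by programs that are not AST.

## Appendix A: Sampling Algebraic Distributions [from §4.3]

The following is probably folklore.

**Lemma A.1.** *Every algebraic distribution is produced by an AST stack program without demonic choice.*

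*Proof.* By successive conditioning, it suffices to build a coin of irrational algebraic bias $\alpha\in(0,1)$. Let $f$ be the minimal polynomial of $\alpha$, of degree $n\ge2$, so that $f'(\alpha)\ne0$. For small rational $\varepsilon>0$, choose a rational $a$ with $y_0=(\alpha-a)/\varepsilon\in[\frac13,\frac23]$. Then $[a,a+\varepsilon]\subseteq[0,1]$. A coin of bias $y_0$ now suffices: answer $1$ with probability $a$, use that coin with probability $\varepsilon$, and otherwise answer $0$.

The rational polynomial

$$F(y)=y-\frac{f(a+\varepsilon y)}{\varepsilon f'(a)}$$

fixes $y_0$. It has no linear term, and its higher coefficients are $O(\varepsilon)$. So in the expansion

$$F(y)=\sum_{j=0}^n b_j\binom nj y^j(1-y)^{n-j}$$

every $b_j$ is rational and equals $y_0+O(\varepsilon)$. Put $b=\min_jb_j$. For small $\varepsilon$, all the $b_j$ lie in $[b,\,b+\frac1{2n}]\subseteq[0,1]$.

Define a procedure as follows. With probability $b$ it answers $1$. With probability $\frac1{2n}$ it calls itself $n$ times and, if $j$ of the calls answer $1$, answers $1$ with probability $2n(b_j-b)$. In all other cases it answers $0$.

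Each call makes on average half a further call, so the procedure is AST. Its bias is a fixed point of $F$ in $[0,1]$. Since $|F'|\le n\max_j|b_{j+1}-b_j|\le\frac12$ on that interval, the bias is $y_0$. ∎
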